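\documentclass[11pt]{article}
\usepackage{times,amssymb,amsthm,amsmath,fullpage}

\newcommand{\POL}{\mathsf{POL}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\wbase}{w_{\mathrm{base}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\avg}{\operatorname{avg}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{\Large Tight Competitive Ratios for Speed Scaling in CPSs\\ with Delay-Workload Dependence and Additive Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many cyber-physical systems (CPSs), the longer an iteration takes, the more work the next one has to do. An, Yang, and Ha showed that a steady state is asymptotically power-optimal when this dependence is the only source of work, and left open the treatment of an uncertain physical world. We settle this question, up to constant factors, for additive disturbances in the standard speed-scaling model. Any number of loops share a processor of unbounded speed and power $s^\alpha$, for a fixed $\alpha>1$. Each loop has a hard bound on its delay and a known nondecreasing, left-continuous delay-workload relation. Extra work is chosen by an oblivious adversary and revealed on arrival.

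If the relations are convex, a simple deterministic rule is constant-competitive for energy. For general relations whose values vary by a factor of at most $\Delta$, the optimal worst-case competitive ratio of randomized policies is $\Theta((\log\log\Delta)^\alpha)$, and it is $\Theta(\log\log\Delta)$ for a single loop. If disturbances instead enter the argument of the relation, no finite ratio is possible even for a quadratic relation.
\end{abstract}

\section{Introduction}

The physical world does not wait while a cyber-physical system (CPS) computes. An object tracker that spends longer on one frame must search a larger area in the next. Slowing the processor therefore saves energy now and creates work later.

An, Yang, and Ha~\cite{AYH} modeled this \emph{delay-workload dependence} by a nondecreasing function $W$: an iteration of delay $t$ is followed by one of workload $W(t)$. They proved that it is asymptotically optimal to settle at a delay $\tau$ that minimizes $W(t)/t$. In their model the entire future is determined by $W$, and they named the uncertainty of the physical world as a direction for future work.

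Such uncertainty arises whenever new objects enter the scene, events queue up, or a lost feature must be detected again. A steady state then ceases to be adequate. Let the power be $s^\alpha$, let $W(t)=1+t^2$, and let the maximum allowed delay $T$ be large. Keeping the delay at $\tau=1$ loses a factor of $T^{\alpha-1}$ on a single large burst of extra work. Keeping it at $T$ loses a factor of $(T/2)^\alpha$ when there is no burst. A good policy must leave the steady state to absorb a burst and must pay to return, without knowing whether another burst is about to arrive. When several loops share a processor, the cost of each such decision also depends on all the others.

We study this problem with no statistical assumption on the extra work. As is standard in speed scaling~\cite{YDS}, the speed is unbounded and the power is $s^\alpha$ for a fixed $\alpha>1$; this differs from~\cite{AYH}, where the speed is capped and the power function is any convex function. Let $\Delta$ bound the ratio between any two values of a loop's $W$. In this paper, we
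\begin{itemize}
\item give a deterministic, decentralized policy that is $O(1)$-competitive for any number of loops with convex relations (Theorem~\ref{thm:special});
\item give a randomized policy that, for arbitrary nondecreasing left-continuous relations and an oblivious adversary, is $O((\log\log\Delta)^\alpha)$-competitive for any number of loops and $O(\log\log\Delta)$-competitive for one loop (Theorem~\ref{thm:general});
\item prove that both of these bounds are best possible in the worst case (Theorem~\ref{thm:lower});
\item and show that no finite ratio is possible if disturbances are added to the argument of $W$ instead of its value (Theorem~\ref{thm:inside}).
\end{itemize}
Both policies meet every deadline with certainty. Once disturbances cease, both return to the steady state of~\cite{AYH}.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:special} treats the convex case and develops the tools used for the general case in Section~\ref{sec:general}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:inside} examines the additivity assumption.

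\subsection{Related Work}

Power optimization under delay-workload dependence was introduced by Yang and Ha~\cite{YH15}, formalized in~\cite{AYH}, and extended to multimode systems in~\cite{YH16}. We know of no earlier competitive analysis in this setting.

In classical speed scaling, constant competitive ratios were obtained by Yao, Demers, and Shenker~\cite{YDS} and by Bansal, Kimbrel, and Pruhs~\cite{BKP}; see also the primal-dual treatment of Gupta, Krishnaswamy, and Pruhs~\cite{GKP}. In those works, the sizes of future jobs do not depend on the schedule. Bhimaraju, Etesami, and Varshney~\cite{BEV} study online batching with a subadditive processing cost. There, the time spent on one batch does not affect the size of the next.

The phenomenon behind our lower bounds is that of Meyerson's parking permit problem~\cite{Mey}, whose randomized competitive ratio is logarithmic in the number of permit types; see Coester and Turoczy~\cite{CT} for sharper bounds. Our random input is a truncated version of Meyerson's. Our problem has two features that the permit problem lacks: the cost of reaching a long delay depends on the current delay, and different loops are coupled through the power function. A single loop resembles a metrical task system with $O(\log\Delta)$ states, for which the general bound~\cite{BCLL} would be $O((\log\log\Delta)^2)$.

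Our general policy uses the fractional update rule of Buchbinder et al.~\cite{BCGNN} for covering with convex objectives, applied to cuts as in Alon et al.~\cite{AAABN}. What is new is a covering problem with only $O(\log^2\Delta)$ variables per disturbance that captures the offline optimum, and an online conversion of its fractional solutions into schedules that loses only a constant factor.

\section{Problem Formulation}
\label{sec:model}

\subsection{Model}

Fix $\alpha>1$. The symbols $\lesssim$, $O$, and $\Omega$ hide positive constants that depend only on $\alpha$. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the norm of $L^\alpha(\mathbb{R})$.

\paragraph*{Delay-workload dependence}
A \emph{system} consists of $m$ loops. We omit the loop index $j$ when discussing one loop. A loop has a real-time constraint $T$ and a nondecreasing, left-continuous relation $W:(0,T]\to[\wbase,\infty)$, where $\wbase>0$. This includes the continuous and staircase relations of~\cite{AYH}. The system has \emph{range at most} $\Delta$, where $\Delta\ge4$, if $W(T)\le\Delta\wbase$ for every loop.

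The function $W(t)/t$ is lower semicontinuous and tends to infinity as $t\downarrow0$. Let $\hat s$ be its minimum and $\tau$ its largest minimizer.

\paragraph*{Disturbances}
A \emph{disturbance} $r$ adds $v_r>0$ units of work to one loop at time $\theta_r\ge0$. Finitely many arrive in any bounded period, and simultaneous disturbances of a loop are merged. Let $A(I)$ be the total size of a loop's disturbances in an interval $I$.

\paragraph*{Schedules}
For each loop, a \emph{schedule} partitions $[0,\infty)$ into iterations $I_i=[a_{i-1},a_i)$, $i\ge1$, of delays $t_i=|I_i|\le T$. It also specifies a speed function $\sigma\ge0$ with $\int_{I_i}\sigma\ge w_i$, where
\[
w_1=0,\qquad w_{i+1}=W(t_i)+A(I_i).
\]
Initialization work is represented by a disturbance at time zero. The loops share one preemptive processor, which runs at speed $s=\sum_j\sigma_j$ and consumes power $s^\alpha$.

\subsection{Competitiveness}

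An \emph{online policy} knows the system, and its actions up to time $\theta$ depend only on the disturbances up to time $\theta$ and on its own random choices. The disturbance sequence does not depend on those choices. Let $\POL(H)$ be the expected energy $\E\int_0^Hs^\alpha$ of the policy, and let $\OPT(H)$ be the infimum of $\int_0^Hs^\alpha$ over all schedules for the same sequence.

A schedule that knows the horizon can postpone work past it, so we compare at horizons that differ by a constant.

\begin{defn}[Competitive ratio]
A policy is \emph{$\rho$-competitive} on a system if there are constants $H_0,c_0$ such that $\POL(H)\le\rho\,\OPT(H+H_0)+c_0$ for every disturbance sequence and every $H\ge0$.
\end{defn}

In particular, $\limsup_H\POL(H)/H$ is then at most $\rho$ times the long-run average power $\limsup_H\frac1H\int_0^Hs^\alpha$ of any schedule.

\subsection{Problem Statement}

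\begin{quote}
Determine the smallest $\rho$ such that every system of range at most $\Delta$ admits a $\rho$-competitive online policy.
\end{quote}

\section{Online Power Optimization: a Special Case}
\label{sec:special}

\subsection{Overview}

This section treats loops for which $W(t)/t$ is nondecreasing on $[\tau,T]$. Every convex $W$ qualifies, since the sublevel sets of $W(t)/t$ are then intervals. The policy lengthens an iteration until the work induced by its delay is about as large as the disturbance it absorbs, and then repeatedly halves the delay.

The preliminaries below hold for all loops and will be reused in Section~\ref{sec:general}.

\subsection{Preliminaries}
\label{sec:pre}

\paragraph*{Averaging}
For $g\ge0$, let $\M g(\theta)$ be the supremum of the averages $\avg_Jg$ over intervals $J\ni\theta$. The Hardy--Littlewood maximal theorem states that $\M$ is bounded on $L^p(\mathbb{R})$ for $1<p<\infty$~\cite{Stein}. The following consequence is standard.

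\begin{lemma}[Averaging]
\label{lem:avg}
If each $f_e\ge0$ vanishes outside an interval $J_e$, then $\|\sum_e(\avg_{J_e}f_e)\one_{J_e}\|\lesssim\|\sum_ef_e\|$.
\end{lemma}
\begin{proof}
For $g\ge0$ we have $\int g\,(\avg_{J_e}f_e)\one_{J_e}=(\int f_e)\avg_{J_e}g\le\int f_e\,\M g$. Sum over $e$ and apply H\"older's inequality, the maximal theorem with $p=\alpha/(\alpha-1)$, and duality.
\end{proof}

We also use $\sum_j\|f_j\|^\alpha\le\|\sum_jf_j\|^\alpha$, valid for $f_j\ge0$, to add up bounds for individual loops.

\paragraph*{Levels}
Call $2^h\tau$, for an integer $h\ge0$, a \emph{dyadic length}. Group the dyadic lengths $t\le T$ by the value of $\lfloor\log W(t)\rfloor$. Let $\lambda_0<\dots<\lambda_K$ be the longest members of the groups, and put $W_k=W(\lambda_k)$ and $u_k=W_k/\lambda_k$. Since $W(2^h\tau)\ge2^hW(\tau)$, we have $\lambda_0=\tau$, $\lambda_K\le\Delta\tau$, and $K\le\log\Delta$. By construction,
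\begin{equation}
\label{eq:geom}
\sum_{q\le k}\lambda_q\le2\lambda_k,\qquad\sum_{q\le k}W_q\le3W_k.
\end{equation}
The \emph{level} of a delay $t$ is $0$ if $t<\tau$; otherwise it is the index of the group of the largest dyadic length not exceeding $t$. A delay $t$ of level $k$ satisfies $t<2\lambda_k$, and also $W(t)>W_k/2$ if $k\ge1$.

\paragraph*{The reference schedule}
Put $H_0=2\Delta^\alpha\max_jT_j$ and fix $H$. Fix any schedule of finite energy on $[0,H+H_0]$. Let $\sigma_j^*$ be its speed functions, set to zero outside this interval, and let $s^*=\sum_j\sigma_j^*$. It suffices to compare $\POL(H)$ with $\|s^*\|^\alpha$. We delete all disturbances after time $H$; this preserves both $\POL(H)$ and the feasibility of the reference schedule.

A \emph{block} is a maximal run of consecutive reference iterations whose levels strictly increase. Its level $k(B)$ is that of its last iteration. We consider only blocks that meet $[0,H]$. A block $B$ of level $k$ has length less than $4\lambda_k$, and the iteration after it has length less than $2\lambda_k$. Let $B^+$ be $B$ extended by $2\lambda_k$ on each side, and define
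\[
\Gamma=\sum_{B:\,k(B)\ge1}u_{k(B)}\one_{B^+}.
\]
For a disturbance $r$, let $k_r^*$ be the level of the block containing $\theta_r$.

\begin{lemma}[Lower bounds on the reference energy]
\label{lem:ref}
\begin{enumerate}
\item[(a)] $(H+H_0)(\sum_j\hat s_j)^\alpha\lesssim\|s^*\|^\alpha$.
\item[(b)] $\|\sum_j\Gamma_j\|\lesssim\|s^*\|$.
\item[(c)] For each loop there are functions $f_r^*\ge0$ with $\int f_r^*=v_r$ and $\sum_rf_r^*\le\sigma^*$. The function $f_r^*$ vanishes before $\theta_r$, and every $f_{r'}^*$ with $\theta_{r'}\le\theta_r$ vanishes after $\theta_r+6\lambda_{k_r^*}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The iterations that end by $H+H_0-T$ have total length at least $H+H_0-2T\ge(H+H_0)/2$. They induce at least $\hat s$ times this much work, which is done by $H+H_0$. Sum over the loops and apply Jensen's inequality.

(b) The last iteration of a block of level $k\ge1$ induces more than $W_k/2$ work. This work is done inside $B^+$, and $|B^+|\le8\lambda_k$. Apply Lemma~\ref{lem:avg}.

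(c) Let $f_r^*$ be a proportional share of $\sigma^*$ in the iteration that processes $r$. That iteration ends no later than the one following the block of $r$.
\end{proof}

\subsection{Proposed Policy}
\label{sec:simple}

If $W(t)/t$ is nondecreasing on $[\tau,T]$, then $\lambda_k=2^k\tau$ and $u_0\le\dots\le u_K$. Iteration $i$ lasts exactly $\lambda_{k_i}$ and runs at the constant speed $w_i/\lambda_{k_i}$, where $k_1=0$ and
\[
k_{i+1}=\max\bigl(\{0,\,k_i-1\}\cup\{k:W_k\le A(I_i)\}\bigr).
\]
A loop thus needs to know only its own workload at the start of each iteration. The rule does not depend on $\alpha$.

\subsection{Analysis}

\begin{thm}[Constant ratio in the special case]
\label{thm:special}
If $W(t)/t$ is nondecreasing on $[\tau,T]$ for every loop, and in particular if every $W$ is convex, then the policy of Section~\ref{sec:simple} is $O(1)$-competitive.
\end{thm}
\begin{proof}
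Call an iteration $i\ge2$ \emph{falling} if $k_i<k_{i-1}$, and \emph{leading} otherwise. A falling iteration has $A(I_{i-1})<W_{k_{i-1}}$, so its speed is at most $4u_{k_{i-1}}$.

Let $i$ be leading and $k=k_i$. If $k=0$, its speed is $\hat s+A(I_{i-1})/\lambda_0$. If $k\ge1$, then $W_k\le A(I_{i-1})$, so its speed is at most $2A(I_{i-1})/\lambda_k$. The falling iterations directly after it have total length less than $\lambda_k$ and speeds at most $4u_k\le4A(I_{i-1})/\lambda_k$. Hence
\[
\sigma\le\hat s+4\sum_{i\text{ leading}}\frac{A(I_{i-1})}{\lambda_{k_i}}\one_{[a_{i-1},\,a_{i-1}+2\lambda_{k_i}]}.
\]
Put $h_i=(A(I_{i-1})/\lambda_{k_i})\one_{I_i}$. By Lemmas~\ref{lem:avg} and~\ref{lem:ref}(a), it suffices to show that the sum of the $h_i$, over the leading iterations of all loops, has norm $O(\|s^*\|)$. Suppose $h_i\ne0$, let $k=k_i$, and let $r$ be the last disturbance in $I_{i-1}$.

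\emph{Case 1.} $k_r^*\le k$. The functions $f^*_{r'}$ with $\theta_{r'}\in I_{i-1}$ have total integral $A(I_{i-1})$ and vanish outside $[a_{i-1}-\lambda_k,a_{i-1}+6\lambda_k]\supseteq I_i$. By Lemma~\ref{lem:avg}, the sum of all such $h_i$ has norm $O(\|s^*\|)$.

\emph{Case 2.} $k_r^*>k$. Then $A(I_{i-1})<W_{k+1}$, so $h_i\le2u_{k+1}\le2u_{k_r^*}$. Moreover, $I_i\subseteq[\theta_r,\theta_r+2\lambda_k]\subseteq B^+$ for the block $B$ of $r$. As the $I_i$ are disjoint, these $h_i$ sum to at most $2\Gamma$ in each loop, and Lemma~\ref{lem:ref}(b) applies.
\end{proof}

\section{Online Power Optimization: the General Case}
\label{sec:general}

\subsection{Introduction}

In the special case, returning from a long delay costs about as much as one more iteration at that delay, so it is always reasonable to return at once. In general, a long delay can be cheap to maintain and expensive to leave. The policy must then decide how long to stay.

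We express these decisions as a covering problem and solve it fractionally online. One random threshold per loop turns the solution into a \emph{guide}, which prescribes a minimum level at each time. The loop follows its guide using iterations of random length. This second use of randomness prevents the adversary from making many loops shorten their delays at the same moment.

\subsection{A Covering Problem}

For a loop, let $L$ be the smallest dyadic length that is at least $\Delta^\alpha\tau$; thus $\lambda_K\le L\le H_0$. Put $D_q=W_q^\alpha/\lambda_{q-1}^{\alpha-1}$, the energy of a step from level $q$ to level $q-1$. By~\eqref{eq:geom} and $W_K\le\Delta\hat s\tau$,
\begin{equation}
\label{eq:drops}
\sum_{p<q\le k}D_q\lesssim\frac{W_k^\alpha}{\lambda_p^{\alpha-1}},\qquad\sum_{q=1}^KD_q\lesssim\hat s^\alpha L.
\end{equation}

\begin{defn}[Resources]
Each loop has three kinds of resources. A resource $e$ has a load function $f_e$ and a price $c_e>0$.
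\begin{itemize}
\item A \emph{hold} $(k,J)$ has $1\le k\le K$ and $J=[b-2\delta,b)$, where $\delta\in[\lambda_k,L]$ is a dyadic length and $b$ is a positive multiple of $\delta$. Its load is $u_k\one_J$ and its price is $u_k^\alpha|J|$.
\item A \emph{drop} $(q,b)$ has $1\le q\le K$, with $b$ a positive multiple of $\lambda_q$. Its load is zero and its price is $D_q$.
\item An \emph{entry} $(r,k)$ consists of a disturbance $r$ and a level $0\le k\le K$. Its load is $(v_r/\lambda_k)\one_{[\theta_r,\theta_r+\lambda_k)}$ and its price is $v_r\gamma_r(k)^{\alpha-1}$, where $\gamma_r(k)=\sup_{y\ge\lambda_k}A([\theta_r-y,\theta_r])/y$.
\end{itemize}
\end{defn}

Each disturbance $r$ defines an acyclic network. Let $\mathcal B$ be the set of right endpoints of its loop's holds that contain $\theta_r$. The network has a source and vertices $(k,b)$ for $0\le k\le K$ and $b\in\mathcal B\cup\{\theta_r\}$. The vertices with $k=0$ are sinks.
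\begin{itemize}
\item The entry $(r,k)$ is an arc from the source to $(k,\theta_r)$.
\item A drop $(q,b)$ with $b\in\mathcal B$ is an arc from $(q,b)$ to $(q-1,b)$.
\item A hold $(k,J)$ with $\theta_r\in J$ and right endpoint $b$ is an arc from a new vertex to $(k,b)$. The new vertex is entered by uncapacitated arcs from all $(k,b')$ with $b'<b$.
\end{itemize}
Every network contains at most $N=O(\log^2\Delta)$ resources.

\begin{defn}[Plans and cuts]
A \emph{plan} for $r$ is a path from the source to a sink. Its \emph{staircase} is the nonincreasing function on $[\theta_r,\infty)$ that equals $k$ on $[b',b)$ whenever the path goes from $(k,b')$ to $(k,b)$ through a hold, and equals zero elsewhere. A \emph{cut} for $r$ is a set of resources of the network that meets every plan.
\end{defn}

For a nonnegative vector $x$ indexed by the resources of all loops, define
\[
\Lambda(x)=\sum_ex_ef_e,\qquad c(x)=\sum_ex_ec_e,\qquad
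\Phi(x)=\begin{cases}\|\Lambda(x)\|^\alpha+c(x)&\text{if }m\ge2,\\ c(x)&\text{if }m=1.\end{cases}
\]
The load will control the expected total speed. The price will control the energy that each loop would consume if it ran alone.

Although each network is small, the networks together can imitate any offline schedule. The proof is deferred to Section~\ref{sec:deferred}.

\begin{lemma}[Existence of a cheap cover]
\label{lem:cover}
Some finite set $S$ of resources contains a plan for every disturbance and satisfies $\Phi(\one_S)\lesssim\|s^*\|^\alpha$.
\end{lemma}

\subsection{Proposed Policy}
\label{sec:policy}

\paragraph*{The fractional solution}
Start from $x=0$. When $r$ arrives, as long as it has a cut $C$ with $\sum_{e\in C}x_e<1$, raise the variables of $C$ at the rates
\[
\dot x_e=\frac{x_e+1/N}{\partial_e\Phi(x)}
\]
until their sum is $1$. This is the rule of~\cite{BCGNN}, run on an auxiliary clock. Each cut for $r$ is treated at most once. By the max-flow min-cut theorem, there is then a probability distribution on plans for $r$ that uses each resource $e$ with probability at most $x_e$. Fix one. All choices so far are made deterministically.

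\paragraph*{The guide}
For $k\ge1$, let $X_{r,k}(\theta)$ be the probability that the staircase of $r$ is at least $k$ at time $\theta$; it is zero for $\theta<\theta_r$. Let $X_k=\max_rX_{r,k}$, over the disturbances of the loop. The loop draws $U$ uniformly from $(0,1)$, once. Its guide is
\[
\ell(\theta)=\max\bigl(\{0\}\cup\{k\ge1:X_k(\theta)>U\}\bigr).
\]
This is a right-continuous step function, and $\ell(\theta)$ is known at time $\theta$.

\paragraph*{The iterations}
The loop draws $\xi_1,\xi_2,\dots$ uniformly from $[1/4,1/2]$. All draws of all loops are independent. Iteration $i$ starts with a \emph{floor} $\phi_i$, where $\phi_1=0$, and is assigned a level $k_i$ as follows.
\begin{enumerate}
\item If $\phi_i=0$, set $k_i=0$ and process $w_i$ at constant speed in time $\tau$.
\item Otherwise, begin by idling. The \emph{tentative level} at time $\theta$ is $\max(\phi_i,\max_{[a_{i-1},\theta]}\ell)$. As soon as it has kept one value $k$ for $\lambda_k/4$ time units, set $k_i=k$ and process $w_i$ at constant speed in time $\xi_i\lambda_k$.
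\item At the end of the iteration, set
\[
\phi_{i+1}=\begin{cases}\max(\max_{I_i}\ell,\;k_i)&\text{if }A(I_i)\ge W_{k_i},\\ \max(\max_{I_i}\ell,\;k_i-1)&\text{otherwise.}\end{cases}
\]
\end{enumerate}

\subsection{Feasibility}

The idle period lasts at least $\lambda_{k_i}/4$ and, by~\eqref{eq:geom}, at most $\lambda_{k_i}/2$. Consequently,
\begin{equation}
\label{eq:iter}
\lambda_{k_i}/2\le t_i\le\lambda_{k_i}\le T,\qquad\sigma\le4w_i/\lambda_{k_i}\text{ on }I_i,\qquad k_{i+1}\ge\max\bigl(k_i-1,\max\nolimits_{I_i}\ell\bigr).
\end{equation}
In particular, every outcome meets the real-time constraint. If disturbances cease, the guide eventually vanishes and the loop returns to delay $\tau$ and constant speed $\hat s$.

\subsection{Competitiveness}

\begin{thm}[Upper bounds for general relations]
\label{thm:general}
On every system of range at most $\Delta$, the randomized policy of Section~\ref{sec:policy} is $O((\log\log\Delta)^\alpha)$-competitive. If $m=1$, it is $O(\log\log\Delta)$-competitive.
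\end{thm}

From now on, $x$ is the vector after the last disturbance in $[0,H]$. The first lemma is the guarantee of~\cite{BCGNN} for our objective; we include a short proof.

\begin{lemma}[Cost of the fractional solution]
\label{lem:frac}
We have $\Phi(x)\lesssim(\log\log\Delta)^\alpha\|s^*\|^\alpha$. If $m=1$, then $\Phi(x)\lesssim(\log\log\Delta)\|s^*\|^\alpha$.
\end{lemma}
\begin{proof}
While a cut $C$ is treated, $\Phi$ grows at rate $\sum_{e\in C}(x_e+1/N)\le2$. Every cut meets the set $S$ of Lemma~\ref{lem:cover}. Partial derivatives of $\Phi$ never decrease, so while the treated cut contains $e$, the quantity $\ln(x_e+1/N)$ grows at rate at least $1/\partial_e\Phi(x)$, evaluated at the final $x$. No variable exceeds $1$. Therefore
\[
\Phi(x)\le2\ln(N+1)\sum_{e\in S}\partial_e\Phi(x).
\]
For $m=1$ the sum is $c(\one_S)$. For $m\ge2$, H\"older's inequality bounds it by $\alpha\Phi(x)^{1-1/\alpha}\|\Lambda(\one_S)\|+c(\one_S)$. Both claims follow, since $\ln(N+1)\lesssim\log\log\Delta$.
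\end{proof}

\begin{lemma}[Distribution of the guide]
\label{lem:guide}
\begin{enumerate}
\item[(a)] Each disturbance has a random level $\nu_r\le\ell(\theta_r)$ with $\Pr[\nu_r=k]\le x_{(r,k)}$ for all $k$.
\item[(b)] For $k\ge1$, $\Pr[\ell(\theta)=k]\le\sum_{J\ni\theta}x_{(k,J)}$.
\item[(c)] The guide passes from at least $q$ to below $q$ only at multiples $b$ of $\lambda_q$, and does so at $b$ with probability at most $x_{(q,b)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\nu_r=\max(\{0\}\cup\{k:X_{r,k}(\theta_r)>U\})$. It is distributed as the entry level of the plan of $r$.

(b) If $r$ attains $X_k(\theta)$, the probability is $X_k(\theta)-X_{k+1}(\theta)\le X_{r,k}(\theta)-X_{r,k+1}(\theta)$. This is the probability that the staircase of $r$ equals $k$ at $\theta$, in which case the plan uses a hold $(k,J)$ with $\theta\in J$.

(c) If $r$ attains $X_q(b-)>0$, the probability is at most $X_{r,q}(b-)-X_{r,q}(b)$. This is the probability that the plan uses the drop $(q,b)$.
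\end{proof}

As before, an iteration $i\ge2$ is \emph{falling} if $k_i<k_{i-1}$ and \emph{leading} otherwise. A leading iteration is \emph{guided} if $k_i\ge1$ and $A(I_{i-1})<W_{k_i}$. For $k\ge1$, a \emph{$k$-cell} is an interval $[z\lambda_k/4,(z+1)\lambda_k/4)$ with $z$ an integer. It is \emph{marked} if $\ell=k$ just before its right endpoint. Holds of level $k$ are unions of $k$-cells, so Lemma~\ref{lem:guide}(b) gives
\begin{equation}
\label{eq:marked}
\E\sum_{\text{marked $k$-cells }Q}\one_Q\le\sum_Jx_{(k,J)}\one_J.
\end{equation}

\begin{claim}[Guided iterations are paid for by holds]
\label{cl:guided}
Each guided iteration $i$ of level $k$ can be assigned a marked $k$-cell that meets $I_{i-1}\cup I_i$. No cell is assigned more than five times.
\end{claim}
\begin{proof}
Either $k>k_{i-1}$, or $k=k_{i-1}$ and $A(I_{i-1})<W_{k_{i-1}}$. In both cases, the second argument of the maximum defining $\phi_i$ is below $k$. Thus $k$ is the maximum of $\ell$ over $I_{i-1}$ and the idle period of $I_i$. Let $\theta$ be the first time in this span with $\ell(\theta)=k$, and let $Q$ be its $k$-cell. Idling continues at least until $\theta+\lambda_k/4$, so $\ell\le k$ on the rest of $Q$. By Lemma~\ref{lem:guide}(c), $\ell\ge k$ there. Hence $Q$ is marked.

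The iterations assigned to $Q$ start within distance $\lambda_k$ of $Q$ and have length at least $\lambda_k/2$, so there are at most five.
\end{proof}

Obtain $\tilde\sigma$ from $\sigma$ by subtracting $\hat s$ during the leading iterations of level $0$. Then $\sigma\le\hat s+\tilde\sigma$, and $\tilde\sigma\ge0$ is bounded and has bounded support. Give each leading iteration the weight
\[
Y_i=A(I_{i-1})+W_{k_i}\one[i\text{ is guided}].
\]
If $k_i\ge1$, then $W_{k_i}\le Y_i$ and $w_i\le2Y_i$. Hence $\tilde\sigma\le8Y_i/\lambda_{k_i}$ on every leading iteration. A falling iteration with $k_{i-1}=q$ has $k_i=q-1$ and $w_i\le2W_q$, and $\ell<q$ throughout $I_{i-1}$.

\begin{lemma}[Energy of the loops in isolation]
\label{lem:self}
$\sum_j\E\|\tilde\sigma_j\|^\alpha\lesssim c(x)$.
\end{lemma}
\begin{proof}
A leading iteration of level $k$ contributes $O(Y_i^\alpha/\lambda_k^{\alpha-1})$. If it is guided, the term $W_k^\alpha/\lambda_k^{\alpha-1}$ equals $4u_k^\alpha|Q|$ for its cell $Q$. By Claim~\ref{cl:guided} and~\eqref{eq:marked}, these terms are bounded in expectation by a constant times the price of the holds.

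For a disturbance $r$ in $I_{i-1}$, we have $k\ge\ell(\theta_r)\ge\nu_r$ and $t_{i-1}\le\lambda_k$. Adding the disturbances one at a time and using convexity gives
\[
\frac{A(I_{i-1})^\alpha}{\lambda_k^{\alpha-1}}\le\alpha\sum_{\theta_r\in I_{i-1}}v_r\left(\frac{A([a_{i-2},\theta_r])}{\lambda_k}\right)^{\alpha-1}\le\alpha\sum_{\theta_r\in I_{i-1}}c_{(r,\nu_r)}.
\]
By Lemma~\ref{lem:guide}(a), these terms are paid for by the entries.

A fall from level $q$ in iteration $i$ contributes $O(D_q)$. Since the start of the previous such fall, or since time zero, the loop has risen from below $q$ to at least $q$. This requires $\ell\ge q$ at some time in that period. On the other hand, $\ell<q$ throughout $I_{i-1}$. Thus distinct falls from $q$ are preceded by distinct passages of the guide below $q$. By Lemma~\ref{lem:guide}(c), they are paid for by the drops.
\end{proof}

\begin{lemma}[Expected total speed]
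\label{lem:mean}
$\|\sum_j\E\tilde\sigma_j\|\lesssim\|\Lambda(x)\|$.
\end{lemma}
\begin{proof}
Group each leading iteration with the falling iterations directly after it. Condition on $U,\xi_1,\dots,\xi_{i-1}$. This determines whether $i$ is leading, its level $k$, its weight, and its idle period. Suppose that $i$ is leading. Its group lies in $R_i=[a_{i-1}-2\lambda_k,a_{i-1}+2\lambda_k]$.

Suppose that $i+1,\dots,i+p$ are all falling, where $1\le p\le k$. Each has level equal to its floor, so iteration $i+p'$ has length $(1/4+\xi_{i+p'})\lambda_{k-p'}$ for $1\le p'<p$. The start of $I_{i+p}$ is therefore $\xi_i\lambda_k$ plus an expression that does not involve $\xi_i$. Consequently, the conditional probability that these falls occur and that a given time lies in $I_{i+p}$ is at most $4\lambda_{k-p}/\lambda_k$. The speed there is at most $8W_{k-p+1}/\lambda_{k-p}$. By~\eqref{eq:geom}, the falls contribute conditional expected speed at most
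\[
\frac{32}{\lambda_k}\sum_{p=1}^kW_{k-p+1}\le\frac{96Y_i}{\lambda_k}.
\]
It follows that, for every $g\ge0$,
\[
\E\int g\tilde\sigma\lesssim\E\sum_{i\text{ leading}}Y_i\avg_{R_i}g.
\]
The interval $R_i$ contains the support of $f_{(r,\nu_r)}$ for each disturbance in $I_{i-1}$. If $i$ is guided, it also contains the assigned cell $Q$. Thus
\[
v_r\avg_{R_i}g\le\int f_{(r,\nu_r)}\,\M g,\qquad W_k\avg_{R_i}g\le4u_k\int_Q\M g.
\]
Lemma~\ref{lem:guide}(a), Claim~\ref{cl:guided}, and~\eqref{eq:marked} now give $\int g\sum_j\E\tilde\sigma_j\lesssim\int\Lambda(x)\,\M g$. Conclude as in Lemma~\ref{lem:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For bounded, independent, nonnegative random variables $Z_j$ with sum $Z$, Rosenthal's inequality~\cite{Ros} states that
\begin{equation}
\label{eq:ros}
\E Z^\alpha\lesssim(\E Z)^\alpha+\sum_j\E Z_j^\alpha.
\end{equation}
The $\tilde\sigma_j$ are independent because the plan distributions are deterministic. Apply~\eqref{eq:ros} at each time and integrate. Lemmas~\ref{lem:self} and~\ref{lem:mean} yield
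\[
\POL(H)\lesssim H\Bigl(\sum_j\hat s_j\Bigr)^\alpha+\Phi(x).
\]
For $m=1$, this follows from Lemma~\ref{lem:self} alone. Lemmas~\ref{lem:ref}(a) and~\ref{lem:frac} complete the proof.
\end{proof}

\subsection{Deferred Proof}
\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We construct $S$ loop by loop.

\emph{A forest of intervals.}
For a block $B$ of level $k\ge1$, let $\hat B\subseteq B^+$ be the union of the intervals $[z\lambda_k,(z+1)\lambda_k)$, $z\in\mathbb Z$, that meet $B$. Let $\ell^*(\theta)$ be the largest $k(B)$ with $\theta\in\hat B$, or zero if there is none. Then $\ell^*(\theta_r)\ge k_r^*$, and $u_{\ell^*(\theta)}\le\Gamma(\theta)$ wherever $\ell^*(\theta)\ge1$.

Divide time into epochs $[zL,(z+1)L)$. A \emph{node} is a pair $(q,E)$, where $q\ge1$ and $E$ is a maximal subinterval of an epoch on which $\ell^*\ge q$. For $q\ge2$, its parent is the node $(q-1,E')$ with $E'\supseteq E$. We claim that
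\begin{equation}
\label{eq:nodes}
\sum_{\text{nodes }(q,E)}D_q\lesssim\|\sigma^*\|^\alpha+\hat s^\alpha(H+H_0).
\end{equation}
For each $q$, the number of nodes is at most $(H+H_0)/L$ plus the number of maximal runs of consecutive blocks of level at least $q$. Every run except possibly the last ends with an iteration of some level $k\ge q$ that is followed by one of level $p<q$. The latter consumes energy at least $(W_k/2)^\alpha/(2\lambda_p)^{\alpha-1}$. By~\eqref{eq:drops}, this pays for all $q\in(p,k]$ at once, up to a constant. The remainder is $(1+(H+H_0)/L)\sum_qD_q\lesssim\hat s^\alpha(H+H_0)$. This proves~\eqref{eq:nodes}.

\emph{Clusters.}
The \emph{class} of a level $k$ is $\lfloor\log u_k\rfloor$. The class of a node $(q,E)$ is the smallest class of a value of $\ell^*$ on $E$. Classes do not increase toward a root. A \emph{cluster} is a maximal connected set of nodes of equal class.

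For a cluster $C$, let $z_C$ be its class and $(q_C,E_C)$ its node nearest the root. Let $k_C$ be the highest level of class $z_C$ that $\ell^*$ takes on $E_C$, and let $\theta_C\in E_C$ be a time at which it is taken. Three facts follow.
\begin{enumerate}
\item[(i)] Every $(q,E)\in C$ has $q\le k_C$, since $\ell^*$ takes a value of class $z_C$ on $E\subseteq E_C$.
\item[(ii)] For every $q\in[q_C,k_C]$, the node $(q,E)$ with $\theta_C\in E$ belongs to $C$. Indeed, $\theta_C\in E\subseteq E_C$ forces its class to be $z_C$.
\item[(iii)] $\lambda_{k_C}\le|E_C|\le L$, since $\theta_C$ lies in an aligned interval of length $\lambda_{k_C}$ on which $\ell^*\ge k_C$.
\end{enumerate}

\emph{Holds and drops.}
Let $\delta_C$ be the least dyadic length that is at least $|E_C|$, and let $b_C$ be the least multiple of $\delta_C$ that is at least $\sup E_C$. Then $J_C=[b_C-2\delta_C,b_C)$ contains $E_C$, and $|J_C|\le4|E_C|$. Put into $S$ the hold $(k_C,J_C)$, which exists by (iii), and the drops $(q,b_C)$ for $q_C\le q\le k_C$.

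By (ii), the price of the drops is bounded by~\eqref{eq:nodes}. The clusters with $\theta\in E_C$ lie along one path to a root. They therefore have distinct classes, each at most the class of $\ell^*(\theta)$. Hence
\[
\sum_C2^{z_C}\one_{E_C}\le2\Gamma.
\]
Since $u_{k_C}<2^{z_C+1}$, the price of the holds is $O(\sum_C2^{\alpha z_C}|E_C|)=O(\|\Gamma\|^\alpha)$. By Lemma~\ref{lem:avg}, the load of the holds of all loops has norm $O(\|\sum_j\Gamma_j\|)$. Lemma~\ref{lem:ref}(a,b) gives the required bounds on these quantities.

\emph{Plans.}
If $\ell^*(\theta_r)=0$, the entry $(r,0)$ is a plan; put it into $S$. Otherwise, let $C_1,\dots,C_n$ be the clusters met on the way to the root from the node of level $\ell^*(\theta_r)$ containing $\theta_r$. Write $k_p,q_p,b_p$ for the parameters of $C_p$. The intervals $E_{C_p}$ are nested and contain $\theta_r$, so $\theta_r<b_1\le\dots\le b_n$. We have $q_n=1$, and (i) gives $k_1\ge\ell^*(\theta_r)$ and $k_{p+1}\ge q_p-1$.

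Consider the staircase $\theta\mapsto\max(\{0\}\cup\{k_p:b_p>\theta\})$. Each positive step is covered by a hold in $S$ that ends where the step ends. The staircase passes below $q$ at time $b_p$, where $p$ is the last index with $k_p\ge q$. Either $p=n$ or $q>k_{p+1}\ge q_p-1$. In both cases $q_p\le q\le k_p$, so the drop $(q,b_p)$ is in $S$. Adding the entry $(r,\max_pk_p)$ to $S$ completes a plan.

\emph{Entries.}
Every chosen entry $(r,k)$ has $k\ge k_r^*$. Thus $f_r^*$ vanishes outside $J=[\theta_r,\theta_r+6\lambda_k]$, and Lemma~\ref{lem:avg} bounds the norm of the total entry load by $O(\|s^*\|)$. For $y\ge\lambda_k$ and $\theta\in J$, Lemma~\ref{lem:ref}(c) gives
\[
A([\theta_r-y,\theta_r])\le\int_{\theta_r-y}^{\theta_r+6\lambda_k}\sigma^*\le7y\,\M\sigma^*(\theta).
\]
Hence $c_{(r,k)}\lesssim\int f_r^*(\M\sigma^*)^{\alpha-1}$. The entries of a loop therefore cost $O(\int\sigma^*(\M\sigma^*)^{\alpha-1})=O(\|\sigma^*\|^\alpha)$.
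\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{thm}[Optimality of both ratios]
\label{thm:lower}
For every sufficiently large $\Delta$, there is a system of range at most $\Delta$ on which every randomized online policy has competitive ratio $\Omega((\log\log\Delta)^\alpha)$. There is also a single-loop system of range at most $\Delta$ on which every such policy has ratio $\Omega(\log\log\Delta)$.
\end{thm}

We draw the disturbances at random. By averaging over a policy's random choices, it suffices to compare the expected energy of deterministic policies with $\E\,\OPT$. The constants $H_0$ and $c_0$ become negligible as $H\to\infty$.

\subsection{A Random Disturbance Sequence}

The following distribution adapts that of Meyerson~\cite{Mey}. Fix an integer $n\ge2$ and put
\[
p=2^{1-n},\qquad\beta=2-p,\qquad R=n2^n,\qquad\mu=(\beta/n)^R.
\]
For $0\le k\le R$, the intervals of \emph{rank} $k$ are $[zn^k,(z+1)n^k)$ for integers $z\ge0$. Each interval of positive rank has $n$ children. All intervals of rank $R$ are \emph{active}. The first child of an active interval is active. Each further child is active with probability $1/2$, by a fresh coin, if the preceding child is active. No other interval is active. Thus the number of active children of an active interval has mean $\beta\in[3/2,2)$ and equals $n$ with probability $p$.

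A disturbance of size $v$ arrives at the left endpoint of every active interval of rank $0$. An interval is therefore active exactly when a disturbance arrives at its left endpoint. An active interval of rank $k$ contains $\beta^k$ disturbances in expectation, and the arrival rate is $\mu$.

Among the active intervals that have rank $0$ or have $n$ active children, call the maximal ones \emph{selected}. They are disjoint and contain all disturbances. The \emph{grade} of a selected interval is the larger of its rank and $1$.

\begin{lemma}[A cheap cover in hindsight]
\label{lem:select}
Within an interval of rank $R$, the expected sum of $\beta^{\mathrm{grade}}$ over the selected intervals is at most $6\beta^R/n$.
\end{lemma}
\begin{proof}
Let $o_k\beta^k$ be the expected sum of $\beta^{\mathrm{rank}}$ when the selection is performed inside one active interval of rank $k$. Then $o_0=1$ and $o_k=p+(1-pn/\beta)o_{k-1}$. Hence $o_R\le\beta/n+e^{-pR}\le3/n$. Replacing ranks by grades at most doubles the sum.
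\end{proof}

Both systems use staircase relations with thresholds $d_0<\dots<d_R=T$, where $d_0\le1/2$ and $d_k\le n^k$. An iteration has \emph{rank} $0$ if its delay is at most $d_0$, and rank $k\ge1$ if its delay is in $(d_{k-1},d_k]$. The relation takes a value $V_k$ on delays of rank $k$.

Fix a deterministic policy. A disturbance is \emph{rushed} if the iteration containing it and the next iteration both have rank $0$. An iteration longer than $d_{k-1}$ \emph{reaches rank $k$} at time $d_{k-1}$ after its start. We record this time $\theta$ as an \emph{event} of rank $k$, with \emph{window} $[\theta,\theta+3n^k)$, unless the most recent event has rank at least $k$ and its window contains $\theta$.

An event is \emph{final} if its window contains no later event. The windows of final events are disjoint. During the window of a final event of rank $k$, no iteration reaches rank $k+1$. Put $H'=H+7n^R$, and let $F$ be the sum of $\beta^{\mathrm{rank}}$ over the final events up to time $H+4n^R$. Their windows end by $H'$.

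\begin{lemma}[No cheap cover online]
\label{lem:events}
The expected number of disturbances in $[0,H)$ that are not rushed is $O(\E F)$.
\end{lemma}
\begin{proof}
Given the history up to an integer $z$, the expected number of disturbances in $(z,z+n^k]$ is at most $3\beta^k$. To see this, note that the next interval of rank $k$ contributes at most $\beta^k$. The rest of the current one consists, for each $q<k$, of the later siblings of the rank-$q$ interval containing $z$. In expectation at most one of these siblings is active, and $\sum_{q<k}\beta^q\le2\beta^k$.

The events in $[z,z+1)$ are determined by the history up to $z$. Consequently, for an event of rank $k$ at time $\theta$, the conditional expected number of disturbances in $[\theta-1,\theta+4n^k]$ is $O(\beta^k)$.

These intervals, for events up to time $H+1$, cover all non-rushed disturbances in $[0,H)$. If the current iteration has age in $[d_{k-1},d_k)$ at $\theta_r$, it reached rank $k$ within the preceding $n^k$ time units. If its age is below $d_0$, then it or its successor reaches rank $1$ within $2d_0\le1$ time units. In either case, the time of reaching lies in the window of an event of at least that rank.

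Finally, a non-final event is followed within its window by one of higher rank. The events thus form runs of increasing rank, each ending with a final event within time $3n^R$. The sum of $\beta^{\mathrm{rank}}$ along a run is at most three times its last term.
\end{proof}

\subsection{Many Loops}

Let $d_0=1/Z$, where $Z$ is the least integer with $(2/Z)^{1-1/\alpha}\le1/n$. Set
\[
d_k=n^k,\quad V_k=\beta^k\quad(k\ge1),\qquad V_0=d_0\mu/n,\qquad v=1/n.
\]
Take $m$ copies of this loop with independent sequences. Shift each sequence by an independent uniform offset in $\{0,\dots,n^R-1\}$, known to the policy.

\begin{lemma}[Gap for many loops]
\label{lem:many}
For sufficiently large $m$, every policy has ratio $\Omega(n^\alpha)$.
\end{lemma}
\begin{proof}
\emph{Online.} Let $H$ be an integer, let $\mathcal E$ be the energy up to $H'$, and put $G=(H')^{1-1/\alpha}\mathcal E^{1/\alpha}$. By H\"older's inequality, the total work done by $H'$ is at most $G$. Distinct final events belong to distinct iterations, and one of rank $k$ induces work $\beta^k$. Hence $\sum_jF_j\le G$.

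A rushed disturbance is processed within $2d_0$ of its integer arrival time. The rushed disturbances in $[0,H)$ are therefore processed in a set of measure at most $2d_0H$. By H\"older's inequality and the choice of $Z$, their total size is at most $G/n$, so there are at most $G$ of them.

Apply Lemma~\ref{lem:events} to each loop, conditioning on the offsets and the other sequences. We obtain $m\mu(H-2n^R)\lesssim\E G$. By Jensen's inequality, $\E\mathcal E\gtrsim(m\mu)^\alpha H$ for large $H$.

\emph{Offline.} Use constant-speed iterations of length $d_0$, except that each selected interval $[a,b)$ begins with the iteration $[a,b-1+\zeta)$. Here $\zeta$ is drawn independently and uniformly from $\{1/Z,\dots,(Z-1)/Z\}$. This iteration contains all disturbances of $[a,b)$. Its successor has workload at most $\beta^{\mathrm{grade}}+A([a,b))$ and occupies a random one of $Z-1$ positions in $[b-1,b)$. All other iterations have speed at most $\mu/n$.

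By Lemma~\ref{lem:select} and the random offsets, each loop has expected speed $O(\mu/n)$ at every time. The speeds of the loops are independent and are bounded independently of $m$. Since $\alpha>1$, inequality~\eqref{eq:ros} bounds the expected power by $O((m\mu/n)^\alpha)$ once $m$ is large.
\end{proof}

\subsection{A Single Loop}

Let $d_0=n^{-\kappa R}$, where $\kappa$ is a sufficiently large constant depending on $\alpha$. For $k\ge1$, define $d_k$ and $V_k$ by
\[
d_k^\alpha=n^kd_{k-1}^{\alpha-1},\qquad V_k^\alpha=\beta^kd_{k-1}^{\alpha-1}.
\]
Set $V_0=d_0(\mu/n)^{1/\alpha}$ and $v^\alpha=d_0^{\alpha-1}$. Induction gives $d_{k-1}<d_k\le n^k$, and the $V_k$ increase. Leaving rank $k$ and staying there for time $n^k$ now have the same cost:
\begin{equation}
\label{eq:equal}
V_k^\alpha/d_{k-1}^{\alpha-1}=n^k(V_k/d_k)^\alpha=\beta^k.
\end{equation}

\begin{lemma}[Gap for one loop]
\label{lem:one}
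Every policy has ratio $\Omega(n)$.
\end{lemma}
\begin{proof}
\emph{Online.} Each rushed disturbance costs energy at least $1$, in an iteration of its own. Now consider a final event of rank $k$ at time $\theta$. The current iteration has rank $k$. The iterations that start in $(\theta,\theta+2n^k)$ have rank at most $k$, lie in the window, and have total length at least $n^k$. If one has rank below $k$, the first such iteration does work at least $V_k$ in time at most $d_{k-1}$. Otherwise, all have average speed at least $V_k/d_k$. By~\eqref{eq:equal}, the window consumes energy at least $\beta^k$ either way. Lemma~\ref{lem:events} shows that the expected energy up to $H'$ is $\Omega(\mu H)$ for large $H$.

\emph{Offline.} Let iteration $i$ have length $d_{k_i}$ and constant speed. Here $k_1=0$, and $k_{i+1}$ is the maximum of $0$, $k_i-1$, and the grades of the selected intervals meeting $I_i$. Up to a constant, iteration $i\ge2$ costs
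\[
V_{k_{i-1}}^\alpha/d_{k_i}^{\alpha-1}+A(I_{i-1})^\alpha/d_{k_i}^{\alpha-1}.
\]
An iteration contains at most $2n^R$ disturbances, and if it contains any, its successor has positive rank. The second term is therefore at most $(2n^Rd_0/d_1)^{\alpha-1}$ per disturbance. Since $d_0/d_1\le d_0^{1/\alpha}$, this is at most $1/n$ for a suitable $\kappa$.

There are three cases for the first term.
\begin{itemize}
\item If $k_{i-1}=k_i=0$, it is $\mu/n$ per unit time.
\item If $k=k_i\ge\max(k_{i-1},1)$, it is at most $\beta^k/n^k$ per unit time, and $I_{i-1}$ meets a selected interval of grade $k$. The iterations charged in this way to one selected interval have total length at most $3n^k$.
\item If $k_{i-1}=q$ and $k_i=q-1$, it is $\beta^q$. A selected interval of grade at least $q$ has ended since the previous such fall, or since time zero.
\end{itemize}
Each selected interval is thus charged $O(\beta^{\mathrm{grade}})$. By Lemma~\ref{lem:select}, the expected energy up to $H$ is $O((H+n^R)\mu/n)$.
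\end{proof}

In both systems, $\log(V_R/V_0)\lesssim R\log n=n2^n\log n$. For large $\Delta$ we can therefore choose $n=\Omega(\log\log\Delta)$ with $V_R/V_0\le\Delta$. Theorem~\ref{thm:lower} follows from Lemmas~\ref{lem:many} and~\ref{lem:one}.

\section{The Role of the Additivity Assumption}
\label{sec:inside}

Our disturbances add work. One could instead let them add to the drift of the physical world, so that $w_{i+1}=W(t_i+A(I_i))$ for a relation defined on all positive reals. This changes the answer even for a relation covered by Theorem~\ref{thm:special}.

\begin{thm}[Disturbances inside the relation]
\label{thm:inside}
For a single loop with $T=1$ and $w_{i+1}=1+(t_i+A(I_i))^2$, with disturbances of unrestricted size, no randomized online policy has a finite competitive ratio.
\end{thm}
\begin{proof}
Suppose that a policy is $\rho$-competitive. Let $y$ be a large integer, and present one disturbance of size $y^3$ at time zero. The optimum over any fixed horizon is $O(y^{6\alpha})$. With probability at least $1/2$, the policy therefore uses energy $O(\rho y^{6\alpha})$ in $[0,1]$. By H\"older's inequality, it then does at most $y^6/2$ work before some time $\eta\in(0,1)$ that depends only on $\rho$ and $\alpha$. At least $y^6/2$ work of its second iteration remains at time $\eta$.

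Now add $y^4$ unit disturbances, equally spaced in $[\eta,\eta+\epsilon)$, where $\epsilon^{\alpha-1}=y^{-2\alpha}$. An offline schedule uses two iterations of length $\eta/2$, then $y^4$ iterations of length $\epsilon/y^4$ and workload at most $5$, and then iterations of length $1$. Its energy over any fixed horizon is $O(\eta^{1-\alpha}y^{6\alpha})$.

The policy behaves as before until $\eta$. On the event above, if it finishes its second iteration by $\eta+\epsilon$, it uses energy at least $(y^6/2)^\alpha/\epsilon^{\alpha-1}=\Omega(y^{8\alpha})$. Otherwise, one of its first two iterations contains at least $y^4/2$ unit disturbances. The next workload is then at least $y^8/4$, and the energy by time $3$ is again $\Omega(y^{8\alpha})$. Letting $y\to\infty$ gives a contradiction.
\end{proof}

\section{Conclusion and Future Work}

For additive disturbances, unbounded speed, and power $s^\alpha$, we have determined the worst-case cost of not knowing the future under delay-workload dependence. It is constant for convex relations. For general relations and randomized policies, it is $\Theta((\log\log\Delta)^\alpha)$, and $\Theta(\log\log\Delta)$ for one loop.

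We have not optimized the constants, and we have not determined the best deterministic ratio for general relations. The other main question is to treat a capped speed. A long iteration can then be irreversible, and the disturbances must be restricted for any schedule to remain feasible.

\end{document}
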